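\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{\bf Theorem}
\newtheorem{defi}{\bf Definition}
\newtheorem{lemm}{\bf Lemma}
\newtheorem{coro}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\begin{frontmatter}
\title{Removing Gaussian and Impulse Noise When the Similar Patches Are Unknown: the Exact Asymptotic Minimax Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We first determine the exact asymptotic minimax error for removing a known mixture of Gaussian and impulse noise from a bounded image in which each $d\times d$ block occurs at $k$ disjoint, unknown places of its $D\times D$ search window. The limit is taken as $d\to\infty$ with $d^{-2}\log(D^2/k)\to h\in(0,\infty)$. No smoothness and no prior law are assumed. The error is given by a one-pixel formula. It equals the error of an oracle who knows the $k$ places if and only if $h$ is at most a critical value. For Gaussian noise of variance $\sigma^2$ and real-valued images it is $\sigma^2\max(1/k,\rho)$, where $(1-\rho)(1+(k-1)\rho)^{1/(k-1)}=e^{-2h}$. For each fixed accuracy, a filter reaches the limit in time polynomial in $D$. We then let $k\to\infty$ and obtain the error $\sigma^2(1-DS^{2/d^2})$ in terms of the degree of similarity $DS$. In this Gaussian case, if $\log k=o(d^2)$, weighted means of patches with weights computed from pairs of patches can guarantee at most half of the optimal gain in decibels.
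\end{abstract}
\end{frontmatter}

\section{Introduction}
A photograph usually shows the same small pattern several times, while the noise which damages it is drawn afresh at every pixel. Patch-based filters look for these repetitions and combine them. However, the repetitions have to be looked for in the noisy image, among many patches which resemble them by accident. The subject of this paper is the cost of that search.

An image is an array $u=\{u(i):i\in\Omega\}$ on an $M\times N$ grid $\Omega$, extended periodically. Gray values lie in $[0,1]$ unless otherwise stated. Independently at each pixel, we observe
\begin{equation}\label{model}
v(i)=\begin{cases}u(i)+\sigma Z(i)&\text{with probability }1-p,\\ \zeta(i)&\text{with probability }p,\end{cases}
\end{equation}
where $Z(i)$ is standard normal and the impulse $\zeta(i)$ is uniform on $[0,1]$. The levels $\sigma>0$ and $p\in[0,1)$ are known.

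Denoising by similar patches became a standard method with the non-local means filter (NL-means) \cite{bcm}, and was carried over to the model (\ref{model}) in \cite{llxl,hll}. Hu, Li and Liu \cite{hll} proved that a weighted mean over the $k$ patches which are truly similar to a given one converges at the rate $k^{-1/2}$ under Gaussian noise. They also introduced the degree of similarity of an image, and observed that the quality of restoration generally increases with it. Their theorems suppose that the similar patches are supplied by an oracle. Two questions arise. When can the oracle be dispensed with? And which function of the degree of similarity is the best achievable error?

Several theories bear on these questions. Rates for NL-means on smooth or piecewise smooth images are obtained in \cite{asw,mnb,jgl}. Bounds under a given law of patches are studied in \cite{cm,ln}, and the universal denoiser of \cite{dude} competes with the best sliding-window rule. Closest to our setting is multi-task averaging \cite{mfb,bfm}. For Gaussian noise and $e^{hm}$ disjoint patches of $m$ pixels, the pairwise tests of Marienwald, Fermanian and Blanchard \cite{mfb} give an error $O(\sigma^2(1/k+\sqrt h))$ per pixel when $h$ is small. List-decodable estimation \cite{csv,dks} gives errors up to constant factors when the good samples are numerous. Sharp thresholds are known for planted matching, where the vectors are independent draws from a known law: see \cite{dck} for two views, and Wee, Yang, Fan and Mao \cite{wyfm} and Wang and Hu \cite{wh} for several views. To our knowledge, no exact error or threshold was known when the patch and all the other patches of its window are arbitrary.

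We answer both questions in the minimax sense, for large patches and search windows exponentially large in the patch area. This is the scale at which the search starts to matter. Our lower bound comes from a planted matching, and is a variant of the impossibility results of \cite{wyfm,wh}. The main contribution is the upper bound: no arrangement of the image is harder than the worst planted matching or the oracle problem. Its proof shows that one of three things always happens. Either the other patches teach us a better model of the patch to be restored, or one more of its copies can be located, or the current model already restores it well enough.

Section 2 contains the convergence theorems, their proofs, and the formula in terms of the degree of similarity. Section 3 compares the optimal error with that of weighted means. Section 4 concludes.

\section{Convergence Theorems for the Minimax Error}
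We begin with the class of images and the two main theorems. These are deduced from two more general results on vectors with hidden copies, and are then applied to the degree of similarity.

\subsection{Similar Patches}
For odd integers $d$ and $D$, let $\N_i$ and $\N_i(D)$ be the squares with center $i$ and sides $d$ and $D$, called the patch and the search window. Put $m=d^2$, and regard $u(\N_i)$ as a vector of $\mathbb R^m$ with the Euclidean norm. We suppose that $M,N\ge D+d$ are multiples of $d$. The patches of the regular tiling of $\Omega$ are called blocks.

\begin{defi}
Let $\tau\ge0$. Two patches are similar if $\|u(\N_i)-u(\N_j)\|^2\le\tau^2m$. The patch $\N_i$ is $K$-recurrent if there are $K$ pairwise disjoint patches, itself included, which are similar to it and have their centers in $\N_i(D)$. An image is $K$-recurrent if all its blocks are.
\end{defi}

For $\tau=0$ this is the similarity used in \cite{hll}. The minimax error is
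$$
\mathcal R_d=\inf_{\hat u}\ \sup_{u\ K\text{-recurrent}}\ \frac1{MN}\,\E\sum_{i\in\Omega}\big(\hat u(i)-u(i)\big)^2,
$$
where $\hat u$ ranges over all filters, possibly randomized. The numbers $D,K,\tau,M,N$ depend on $d$, and we assume that, as $d\to\infty$,
\begin{equation}\label{regime}
\tau\to0,\qquad K\to k\in\{2,3,\dots,\infty\},\qquad \frac1m\log\frac{D^2}K\to h\in(0,\infty).
\end{equation}
Logarithms are natural. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy.

\subsection{Convergence Theorems}
\subsubsection{Theorems for Images}
Let $U$ be a gray value with law $\pi$, and let $V_1,V_2,\dots$ be conditionally independent observations of $U$ through (\ref{model}). Set
\begin{align}
e_l(\pi)&=\E\big(U-\E(U|V_1,\dots,V_l)\big)^2,\nonumber\\
c_k(\pi)&=\frac1{k-1}\sum_{l=1}^{k-1}I(V_{l+1};V_1,\dots,V_l)
=\frac{kI(U;V_1)-I(U;V_1,\dots,V_k)}{k-1},\label{ck}
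\end{align}
and $c_\infty(\pi)=I(U;V_1)$. By exchangeability, the terms of the sum in (\ref{ck}) are nondecreasing in $l$. Define $R_k^{\rm or}=\sup_\pi e_k(\pi)$, $R_\infty^{\rm or}=0$, and
$$
\Phi_k(h)=\sup\Big\{\sum_a\alpha_ae_1(\pi_a):\ \sum_a\alpha_ac_k(\pi_a)\le h\Big\},
$$
where the supremum is over finite convex combinations. The function $\Phi_k$ is concave and nondecreasing, hence continuous on $(0,\infty)$. The number $R_k^{\rm or}$ is the minimax error of an oracle who is handed $k$ noisy copies of a patch.

\begin{theo}\label{th1}
Under (\ref{model}) and (\ref{regime}), for images with values in $[0,1]$,
$$
\lim_{d\to\infty}\mathcal R_d=R_k(h):=\max\{R_k^{\rm or},\Phi_k(h)\}.
$$
For every $\epsilon>0$ there is a randomized filter such that, for all large $d$,
\begin{equation}\label{patchwise}
\frac1m\E\|\hat u(\N_i)-u(\N_i)\|^2\le R_k(h)+\epsilon
\end{equation}
at every $K$-recurrent patch of every image. It uses at most $D^C$ operations per patch, where $C=C(\epsilon,\sigma,p,k,h)$. If $k<\infty$, there is $h_k\in(0,\infty)$ such that $R_k(h)=R_k^{\rm or}$ if and only if $h\le h_k$.
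\end{theo}

Here an operation is a real arithmetic operation, a comparison, a logarithm or a random draw. Notice that (\ref{patchwise}) requires nothing of the rest of the image. Notice also that $e_2,\dots,e_{k-1}$ do not appear: the hardest images are those in which either all the copies are known, or none of them is of use.

For Gaussian noise the formula becomes explicit. For $0\le\rho<1$ put
$$
\varphi_k(\rho)=-\frac12\log(1-\rho)-\frac{\log(1+(k-1)\rho)}{2(k-1)},\qquad \varphi_\infty(\rho)=-\frac12\log(1-\rho).
$$
These are convex increasing bijections onto $[0,\infty)$. Let $\rho_k$ be the inverse of $\varphi_k$. In particular $\rho_2(h)=\sqrt{1-e^{-2h}}$ and $\rho_\infty(h)=1-e^{-2h}$.

\begin{theo}\label{th2}
Let $p=0$, and allow arbitrary real gray values. Under (\ref{regime}),
$$
\lim_{d\to\infty}\mathcal R_d=\sigma^2\max\{1/k,\rho_k(h)\}.
$$
The assertions of Theorem \ref{th1} on the filter hold with this limit in place of $R_k(h)$. For $k<\infty$, the limit is the oracle error $\sigma^2/k$ if and only if
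\begin{equation}\label{hk}
h\le \varphi_k(1/k)=\frac12\log\frac k{k-1}-\frac{\log(2-1/k)}{2(k-1)}.
\end{equation}
\end{theo}

Both theorems are proved in Section \ref{proofs}. The upper bounds rest on Theorem \ref{th3} below, and the lower bounds on Theorem \ref{th4}.

\subsubsection{Theorems for Vectors with Hidden Copies}
Let $W(\cdot|u)$, $u\in\mathcal U$, be probability laws on a finite alphabet $\X$. Let $J$ be a compact interval, and let $\ell:J\times\mathcal U\to\mathbb R$ be a bounded loss, convex and continuous in its first variable. For a finitely supported law $\pi$ on $\mathcal U$, define $c_k(\pi)$ by (\ref{ck}) with observations drawn from $W$. Let $e_l(\pi)$ be the least expected loss achievable from $l$ observations.

\begin{theo}\label{th3}
Let $2\le k<\infty$, $h>0$, $\lambda\ge0$ and $R\in\mathbb R$. Assume that for all finitely supported $\pi$,
\begin{equation}\label{hyp}
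e_k(\pi)\le R,\qquad e_1(\pi)\le R+\lambda\big(c_k(\pi)-h\big).
\end{equation}
For every $\epsilon>0$ there are $C,\gamma>0$ and a randomized procedure with the following property. Given $X_1,\dots,X_n\in\X^m$, where $k\le n\le e^{hm}$, it returns in $e^{Cm}$ operations a list of at most $Cm$ vectors of $J^m$. Suppose that $\theta\in\mathcal U^m$, that $1\in S\subset\{1,\dots,n\}$ with $|S|=k$, that the $X_a$, $a\in S$, are independent with law $\bigotimes_tW(\cdot|\theta_t)$, and that the other $X_a$ are arbitrary fixed vectors. Then with probability at least $1-Ce^{-\gamma m}$, some $g$ in the list satisfies
$$
\mathcal L(g):=\frac1m\sum_{t=1}^m\ell(g_t,\theta_t)\le R+\epsilon.
$$
The procedure knows neither $\theta$ nor $S$.
\end{theo}

The proof starts from a lemma on one pixel. In it, $\E_u$ means that $V_1,\dots,V_k$ are independent with law $W(\cdot|u)$.

\begin{lemm}\label{scalar}
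Assume (\ref{hyp}), and let $0<\eta<1/2$.

(i) There is $g_*:\X^k\to J$ with $\E_u\ell(g_*(V_1,\dots,V_k),u)\le R$ for all $u$.

(ii) Let $1\le j<k$ and $s=k-j$. To each law $q\ge\eta/|\X|$ on $\X$ one can assign a map $g:\X\to J$ and a transition kernel $r\ge\eta/|\X|^s$ from $\X^j$ to $\X^s$ so that, for all $u$,
\begin{equation}\label{onepixel}
\E_u\Big[\ell(g(V_1),u)-\frac\lambda s\log\frac{r(V_{j+1},\dots,V_k|V_1,\dots,V_j)}{q(V_1)^s}\Big]\le R-\lambda h+3\lambda\eta.
\end{equation}
The assignment can be read from a finite table.
\end{lemm}

\emph{Proof.} We use the minimax theorem \cite{fan}: if a function is convex and continuous in a first variable ranging over a compact convex set, and affine in a second variable ranging over a convex set, then $\min\sup=\sup\min$. With $\pi$ as the second variable, this gives (i).

For (ii), average the left side of (\ref{onepixel}) over $u\sim\pi$. Take for $g$ the Bayes rule. Take for $r$ the true conditional law, mixed with the uniform law with weight $\eta$. Then
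$$
-\E\log r\le H(V_{j+1},\dots,V_k|V_1,\dots,V_j)+2\eta,\qquad \E\log q(V_1)\le-H(V_1).
$$
The average is therefore at most
$$
e_1(\pi)-\frac\lambda s\sum_{l=j}^{k-1}I(V_{l+1};V_1,\dots,V_l)+2\lambda\eta
\le e_1(\pi)-\lambda c_k(\pi)+2\lambda\eta .
$$
By (\ref{hyp}) and the minimax theorem, one pair $(g,r)$ satisfies (\ref{onepixel}) for all $u$, with $2\lambda\eta$ in place of $3\lambda\eta$. Finally, round $q$ to a finite net so that $\log q$ changes by at most $\eta$. \hfill$\Box$

\medskip
In the next proof, Step 2 is a potential argument of the kind used in boosting and regularity lemmas \cite{ttv}. Step 3 uses the estimation of low-degree Fourier coefficients from \cite{lmn}.

\medskip
\emph{Proof of Theorem \ref{th3}.} Choose $\eta<1/2$ with $\eta+(3k+6)\lambda\eta\le\epsilon$, and put $\Lambda=\log(|\X|/\eta)$. We may suppose that $m$ is large.

For a law $P$ on $(\X^m)^l$, let $\bar P$ be the law obtained by replacing each symbol, independently with probability $\eta$, by a uniform symbol. Then
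\begin{equation}\label{smooth}
P\le e^{2\eta lm}\bar P,\qquad 0\le-\log\bar P\le lm\Lambda .
\end{equation}
Changing one symbol changes $\log\bar P$ by at most $\Lambda$. Under $\bar P$, the conditional probability of a symbol given any other symbols is at least $\eta/|\X|$. For the analysis only, define the score
$$
\mathcal E(P)=-\frac1m\E\log\bar P(X'_1,\dots,X'_l),
$$
where the $X'_a$ are fresh independent vectors with law $\bigotimes_tW(\cdot|\theta_t)$.

\medskip
\emph{Step 1. Estimators and forecasts.} A \emph{state} is a family $Q=(Q_1,\dots,Q_{k-1})$, where $Q_l$ is a law on $(\X^m)^l$. Fix a state and $1\le j<k$, and put $s=k-j$. For $y_1\in\X^m$, let $q_t$ be the conditional law under $\bar Q_1$ of the $t$-th symbol, given that the preceding ones are those of $y_1$. Let $(g_t,r_t)$ be assigned to $q_t$ by Lemma \ref{scalar}. Define
\begin{align*}
G_j(y_1)&=\big(g_t(y_{1,t})\big)_{t\le m}\in J^m,\\
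P_k(y_1,\dots,y_k)&=\bar Q_j(y_1,\dots,y_j)\prod_{t=1}^mr_t(y_{j+1,t},\dots,y_{k,t}|y_{1,t},\dots,y_{j,t}).
\end{align*}
Thus $P_k$ is a positive probability law on $(\X^m)^k$.

A \emph{coloring} is a vector $x\in\mathbb Z_k^n$, where $\mathbb Z_k=\{0,\dots,k-1\}$ with addition modulo $k$. Given $x$, we construct laws $P_{k-1},\dots,P_j$. For $l=k,\dots,j+1$, let $F_l$ be the law of the last component $y_l$ under $P_l$, and define on $(\X^m)^{l-1}$
\begin{equation}\label{recursion}
P_{l-1}=\frac1n\sum_{a:\,x_a=l-1}P_l(\,\cdot\,|y_l=X_a)+\frac{\#\{a:x_a\ne l-1\}}n\,\mathrm{Unif}.
\end{equation}
Observe that $P_l$ and $F_l$ use only the vectors whose color is at least $l$. In particular, vectors of color $0$ are never used. We call $P_j,F_{j+1},\dots,F_k$ the \emph{forecasts} of $(Q,j,x)$.

\medskip
\emph{Step 2. A state which the vectors outside $S$ cannot improve.} Given $Q$ and $x$, compute the forecasts for all $j$. Let $Q_l^+$ be the average of $Q_l$ and of those forecasts which are laws on $(\X^m)^l$. At most $k^2$ laws enter each average. A \emph{run} starts from the uniform laws and makes $T=\lceil4k^2\Lambda/\eta\rceil$ such updates, with independent uniform colorings. The procedure makes $m$ independent runs and keeps all the states visited.

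Let $\Gamma(Q,x)$ be the maximum of $0$ and of the differences $\mathcal E(Q_l)-\mathcal E(P)$, over all $l$ and all forecasts $P$ on $(\X^m)^l$. The potential $\Psi(Q)=\sum_l\mathcal E(Q_l)$ lies in $[0,k^2\Lambda]$. Each average is at least $k^{-2}$ times each of its terms, and $P\mapsto\bar P$ is linear. Hence
\begin{equation}\label{potential}
\Psi(Q^+)\le\Psi(Q)-\Gamma(Q,x)+\frac{2k\log k}m.
\end{equation}
Let $\E_0$ be the average over the colorings which vanish on $S$. Call $Q$ \emph{stable} if $\E_0\Gamma(Q,x)\le\eta$. Call a run \emph{clean} if all its colorings vanish on $S$; this has probability $k^{-kT}$.

Condition on a run being clean, and sum (\ref{potential}). The sum of $\E_0\Gamma$ over its first $T$ states has expectation at most $2k^2\Lambda\le T\eta/2$. So the run contains a stable state with conditional probability at least $1/2$. Except with probability $(1-k^{-kT}/2)^m$, some clean run therefore contains a stable state.

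Let $Q$ be the first such state. It is determined by the colorings, $S$, $\theta$ and the vectors outside $S$. It is thus independent of $(X_a)_{a\in S}$, and we condition on it in Step 4.

\medskip
\emph{Step 3. Searching for the copies.} For each kept state, the procedure puts $G_1(X_1),\dots,G_{k-1}(X_1)$ in the list. It also builds a tree whose nodes are sequences $B=(a_1,\dots,a_j)$ of distinct indices, with root $(1)$. Write $X_B=(X_{a_1},\dots,X_{a_j})$. At a node of length $k$, it adds to the list $g_*(X_B)$, computed coordinate by coordinate. At a node of length $j<k$, it considers the function
$$
f_B(x)=-\frac1m\Big(\log\bar P_j(X_B)+\sum_{l=j+1}^k\log\bar F_l(X_1)\Big)\in[0,k\Lambda]
$$
on the group of colorings which vanish on $B$. Let $\hat f_B(\omega)$ be its Fourier coefficients with respect to the uniform probability on this group.

Put $\kappa=\eta k^{-k}/6$. The procedure estimates, from $m^2$ fresh random colorings, all coefficients for which $\omega$ has between $1$ and $k$ nonzero entries. It \emph{flags} those $\omega$ whose estimate has modulus at least $2\kappa$. The children of $B$ are the sequences $(B,a)$ with $a$ in the support of a flagged $\omega$. If more than $(k\Lambda/\kappa)^2$ frequencies are flagged, $B$ gets no children. Each tree has bounded size, so the list has $O(m)$ members. All laws live on sets of at most $|\X|^{km}$ points and $n\le e^{hm}$, so the cost is $e^{O(m)}$.

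By Hoeffding's inequality, all estimates at all nodes are correct within $\kappa$, except with probability $e^{O(m)-cm^2}$ for some $c>0$. Assume this from now on. Flagged coefficients then have modulus at least $\kappa$, so by Parseval's identity their number never exceeds the limit above. The estimated coefficients which are not flagged have modulus at most $3\kappa$.

\medskip
\emph{Step 4. The list contains a good vector.} We work with the stable state $Q$. Take an enumeration $a_1=1,a_2,\dots,a_k$ of $S$, and write $X_S$ for the vectors in this order. Take $j<k$, and put $B=(a_1,\dots,a_j)$, $s=k-j$ and
$$
z=-\frac1m\log\big(\bar Q_j(X_B)\bar Q_1(X_1)^s\big).
$$
Let $\E_1$ be the average over the colorings which vanish on $B$ and have $x_{a_l}=l-1$ for all $l>j$. We claim that, with probability $1-O(e^{-\gamma m})$ for some $\gamma>0$,
\begin{align}
&\mathcal L(g_*(X_S))\le R+\eta,\label{a}\\
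&\mathcal L(G_j(X_1))\le R-\lambda h+(3\lambda+1)\eta+\frac\lambda s\Big(\frac1m\log P_k(X_S)+z\Big),\label{b}\\
&\frac1m\sum_{l>j}\E_1\log\frac{\bar F_l(X_{a_l})}{\bar F_l(X_1)}\le\eta,\label{c}\\
&\E_0f_B\ge z-(k+1)\eta.\label{d}
\end{align}
We use the inequalities of Azuma and McDiarmid \cite{mcd}. They apply to a martingale with $O(m)$ increments of size $O(1/m)$, and to a function of $O(m)$ independent variables each of which changes it by $O(1/m)$. In both cases, a fixed deviation from the mean has probability exponentially small in $m$.

Inequality (\ref{a}) follows from Lemma \ref{scalar}(i). For (\ref{b}), reveal the coordinates $t=1,\dots,m$ of $X_S$ in turn. The objects $q_t,g_t,r_t$ depend only on the past, so (\ref{onepixel}) holds conditionally at each $t$, with bounded terms. It remains to sum over $t$, using $\prod_tq_t(X_{1,t})=\bar Q_1(X_1)$ and $\prod_tr_t=P_k(X_S)/\bar Q_j(X_B)$.

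For (\ref{c}), note that under $\E_1$ the only vectors of $S$ used by $F_l$ are $X_{a_{l+1}},\dots,X_{a_k}$. Given these, $\E_1\log\bar F_l$ is a fixed function, which one symbol changes by at most $\Lambda$. It is evaluated at $X_{a_l}$ and $X_1$, which are independent with the same law. So each term in (\ref{c}) is centered and concentrated.

For (\ref{d}), note that under $\E_0$ the forecasts do not use $X_S$. By stability, the mean of $\E_0f_B-z$ is
$$
\E_0\Big[\mathcal E(P_j)-\mathcal E(Q_j)+\sum_{l>j}\big(\mathcal E(F_l)-\mathcal E(Q_1)\big)\Big]\ge-k\eta,
$$
and one symbol changes $\E_0f_B-z$ by at most $2k\Lambda/m$. The claim is proved. By a union bound, we may assume (\ref{a})--(\ref{d}) for all enumerations and all $j$ at once.

In the tree of $Q$, choose a longest node $B$ whose entries all lie in $S$, and extend it to an enumeration of $S$. If $B$ has length $k$, we conclude by (\ref{a}). Otherwise let $j<k$ be its length. By maximality, no flagged frequency at $B$ has its support in $S\setminus B$. The conditional mean of $f_B$ given the colors on $S\setminus B$ is the part of its Fourier series supported in $S\setminus B$, which has at most $k^k$ terms. Therefore
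\begin{equation}\label{noinfluence}
|\E_1f_B-\E_0f_B|\le2k^k\cdot3\kappa=\eta.
\end{equation}
For a coloring averaged by $\E_1$, keep only the term $a=a_l$ in (\ref{recursion}). This gives
$$
P_{l-1}(X_{a_1},\dots,X_{a_{l-1}})\ge\frac{P_l(X_{a_1},\dots,X_{a_l})}{nF_l(X_{a_l})},
$$
and hence $P_k(X_S)\le n^sP_j(X_B)\prod_{l>j}F_l(X_{a_l})$. Take logarithms and apply $\E_1$. By (\ref{smooth}) and (\ref{c}), and then by (\ref{noinfluence}) and (\ref{d}),
$$
\frac1m\log P_k(X_S)\le sh+(2k+1)\eta-\E_1f_B\le sh+(3k+3)\eta-z.
$$
Now (\ref{b}) yields $\mathcal L(G_j(X_1))\le R+\eta+(3k+6)\lambda\eta\le R+\epsilon$. \hfill$\Box$

\medskip
We return to the noise (\ref{model}). The next theorem gives a situation in which the copies are useless. The quantity $c_k$ is the exchangeable case of the shared information which governs planted matching in \cite{wh}. We include a proof because we need the error of estimating the gray values.

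\begin{theo}\label{th4}
Let $m\to\infty$, $K\to k\in\{2,\dots,\infty\}$ and $m^{-1}\log n\to h\in(0,\infty)$. Fix finitely many finitely supported laws $\pi_a$ and weights $\alpha_a$ with $\sum_a\alpha_ac_k(\pi_a)<h$. Give each coordinate $t\le m$ one of these laws, denoted $\pi_{(t)}$, in proportions tending to $\alpha_a$. Draw $\theta^1,\dots,\theta^n$ independently from $\bigotimes_t\pi_{(t)}$. Form $K$ layers, each containing these $n$ vectors in an independent uniformly random order, and observe all layers through (\ref{model}). Then the Bayes squared error per pixel for restoring the layers tends to $\sum_a\alpha_ae_1(\pi_a)$.
\end{theo}

\emph{Proof.} This error is reached by treating each pixel alone, so we prove the lower bound. If $k=\infty$, reveal $\theta^1,\dots,\theta^n$. The layers become independent, and it suffices to treat one noisy layer together with one noiseless layer. In all cases we thus have a fixed number $L$ of layers, with $L=k$ or $L=2$.

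Split $\{1,\dots,m\}$ into a bounded number of sets of size at most $\epsilon m$, and fix one of them, $E$. Append to each observed vector its true values on $E$, and call the result the data. For a set $A$ of layers, let $f_A$ be the joint density of the augmented observations of $\theta^1$ in these layers. Let $H_A$ be its entropy and $C_A=\sum_{l\in A}H_{\{l\}}-H_A$. A star stands for the set of all layers. A coordinate $t\notin E$ contributes at most $(|A|-1)c_k(\pi_{(t)})$ to $C_A$, and a coordinate $t\in E$ contributes $(|A|-1)H(\pi_{(t)})$. So for $\epsilon$ small and $m$ large,
\begin{equation}\label{CA}
C_A\le(|A|-1)\log n\quad\text{for all nonempty }A.
\end{equation}

A tuple is a choice of one vector in each layer. Call it typical if $|\log f_A+H_A|\le m^{2/3}$ at its data, for every nonempty $A$. Fix a vector of the first layer. By Chebyshev's inequality, the tuple formed by its true copies is typical with probability $1-o(1)$.

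Any tuple through this vector divides the layers into classes $A_1,\dots,A_b$, according to the index of the underlying $\theta$. Given the orders, at most $n^{b-1}$ tuples have a prescribed partition, and each has density $\prod_if_{A_i}$. On the typical set, (\ref{CA}) gives
$$
\prod_if_{A_i}\le f_*\exp\Big(\sum_iC_{A_i}-C_*+o(m)\Big)\le f_*\,n^{L-b}e^{-C_*+o(m)}.
$$
Hence the number $\nu$ of typical tuples through the fixed vector satisfies $\E\nu\le n^{L-1}e^{-C_*+o(m)}$. The entropy of its true tuple given the data is thus at most
$$
\log2+\E\log(1+\nu)+o(1)\log n\le(L-1)\log n-C_*+o(m).
$$
Let $\mathcal M$ be the family of the $n$ true tuples. It is uniform among $(n!)^{L-1}$ possibilities, and $H(\text{data}|\mathcal M)=nH_*$. Let $\PP$ be the law of the data, and $\PP_0$ the product of the laws of its $nL$ vectors. Then
$$
\KL(\PP\|\PP_0)=nC_*-(L-1)\log n!+H(\mathcal M|\text{data})=o(nm).
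$$

Under $\PP_0$, the conditional law of the appended values given the observations is the product of the one-pixel posterior laws. We apply the chain rule, and then the superadditivity of relative entropy with respect to a product law. They show that the expected relative entropies between the full posterior of a pixel and its one-pixel posterior have sum $o(nm)$, over the pixels with $t\in E$. By Pinsker's inequality, the same holds for the squared differences of the two posterior means. Summing over the sets $E$ completes the proof. \hfill$\Box$

\subsubsection{Proofs of Theorems \ref{th1} and \ref{th2}}\label{proofs}
To apply Theorem \ref{th3} we need a finite alphabet and a way to choose from the list. For the latter, we split each observation $V$ of a gray value $u$ in two. For $p=0$ this is the known device of recorruption \cite{r2r}, which we extend to impulses. Let $0<\delta<1$ and $\beta=1/\delta-p$. Draw independently a standard normal $\xi$ and a uniform $\zeta'\in[0,1]$. With probability $1-\delta p$, put
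$$
V'=V+\delta\sigma\xi,\qquad Y=V-\sigma\xi/\delta.
$$
With the remaining probability $\delta p$, put
$$
V'=\zeta'+\delta\sigma\xi,\qquad Y=(1+\beta)\frac{V-p/2}{1-p}-\beta(\zeta'-\sigma\xi/\delta).
$$
Let $W_\delta(\cdot|u)$ be the law of the point of $\delta\mathbb Z\cap[-1/\delta,1/\delta]$ nearest to $V'$.

\begin{lemm}\label{split}
Let the gray values range over a compact interval $J$.

(i) For each $u$ we have $\E(Y|V')=u$, and $\sup_u\E(Y-u)^2<\infty$. If $p=0$, then for every real $u$ the variables $V'$ and $Y$ are independent, and the law of $Y-u$ does not depend on $u$.

(ii) The functions $e_l$ and $c_k$, $k\le\infty$, are weakly continuous in $\pi$. For finite $l$ and $k$, their versions for $W_\delta$ converge to them uniformly in $\pi$ as $\delta\to0$.
\end{lemm}

\emph{Proof.} (i) For bounded $\phi$, we compute $\E(Y-u)\phi(V')$. If the first rule is used and $V$ is not an impulse, then $Y-u=\sigma(Z-\xi/\delta)$ is centered and independent of $V'=u+\sigma(Z+\delta\xi)$. This case contributes zero, and it is the only case when $p=0$. Put
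$$
a=\E(\zeta'-\sigma\xi/\delta-u)\phi(\zeta'+\delta\sigma\xi).
$$
The first rule with an impulse contributes $(1-\delta p)pa$. Since $\E(V-p/2)=(1-p)u$, the second rule contributes $-\delta p\beta a$. These two terms cancel. The moment bound is clear.

(ii) The density $w(\cdot|u)$ of $V$ is continuous in $u$ for the $L^1$ norm. Add to the output of $W_\delta$ an independent uniform variable on $(-\delta/2,\delta/2)$. This loses no information, and gives densities which tend to $w(\cdot|u)$ in $L^1$, uniformly on $J$. All these densities are bounded by $Ce^{-|v|}$ for one constant $C$. On the densities on $\mathbb R^l$ bounded by $C^le^{-\|v\|_1}$, entropy is uniformly continuous for the $L^1$ norm. Indeed, the tails are uniformly small, and $x\log x$ is uniformly continuous on bounded sets. This proves the assertions on $c_k$. Those on $e_l$ follow because the loss is bounded and Lipschitz on $J^2$. \hfill$\Box$

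\medskip
\emph{Proof of Theorem \ref{th1}. Lower bound.} Put $b=\lfloor D/(4d)\rfloor$, and cut the grid of blocks into rectangles whose sides have between $b$ and $2b$ blocks. Two blocks of one rectangle have their centers in each other's search windows. In each rectangle, form $K$ layers of $n$ blocks, leaving between $K$ and $2K-1$ blocks which are set to zero. Then $m^{-1}\log n\to h$ uniformly over the rectangles, and the zero blocks are a vanishing fraction.

Fill the layers as in Theorem \ref{th4}, independently in different rectangles. The image is $K$-recurrent. By that theorem, Lemma \ref{split}(ii) and the continuity of $\Phi_k$, we get $\liminf\mathcal R_d\ge\Phi_k(h)$. For $k<\infty$ we may instead give all the layers the same order, and all coordinates the same law $\pi$. The Bayes error is then $e_k(\pi)$, so $\liminf\mathcal R_d\ge R_k^{\rm or}$.

\medskip
\emph{Upper bound.} It suffices to prove (\ref{patchwise}), since the filter can be applied to each block. The noise (\ref{model}) is a degraded Gaussian noise, so $I(U;V_1,\dots,V_k)\le\frac12\log(1+k/\sigma^2)$. By (\ref{ck}), $c_k\ge c_\infty-o(1)$ uniformly as $k\to\infty$. Also $R_k^{\rm or}\to0$, as one sees by averaging the unbiased estimates $(V_l-p/2)/(1-p)$. Thus $\limsup_{k\to\infty}R_k(h)\le R_\infty(h)$. It is therefore enough to reach $R=R_k(h)$ for a finite $k$, assuming only $K\ge k$ in place of $K\to k$.

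Let $\lambda\ge0$ be a supergradient of $\Phi_k$ at $h$. Since $e_1(\pi)\le\Phi_k(c_k(\pi))$, condition (\ref{hyp}) holds for the noise (\ref{model}) and the squared loss. Fix $\epsilon>0$. By Lemma \ref{split}(ii), for a small fixed $\delta$ the condition holds for $W_\delta$, with $h+\epsilon$ and $R+(1+\lambda)\epsilon$ in place of $h$ and $R$. The filter restores $\theta=u(\N_i)$ as follows.
\begin{enumerate}
\item Split every pixel independently into $(V',Y)$, and round $V'$.
\item Among the patches centered in $\N_i(D)$ and disjoint from $\N_i$, mark each independently with probability $1/(8mK)$. Form a family consisting of $\N_i$ and of the marked patches which meet no other marked patch. Draw $m^k$ such families.
\item To each family with between $k$ and $e^{(h+\epsilon)m}$ members, apply Theorem \ref{th3}, using the rounded patches with $\N_i$ in first place. Let $\mathcal G$ consist of all the lists and the zero vector.
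\item Return the member $\hat\theta$ of $\mathcal G$ nearest to $Y(\N_i)$.
\end{enumerate}
The cost is polynomial in $D$, because $D^2\ge e^{(h-o(1))m}$.

Fix $K-1$ patches which, with $\N_i$, witness its recurrence. Exactly $k-1$ of them are marked with probability at least $cm^{1-k}$, where $c>0$ depends only on $k$. Given this, another marked patch meets one of them with probability at most $4mk/(8mK)\le1/2$. More than $D^2/K$ other patches are marked with probability at most $1/(8m)$. So with probability $1-o(1)$, some family of admissible size contains $k$ patches similar to $\N_i$, itself included.

Fix such a family, and condition on the observations in its other patches. If the $k$ similar patches were all equal to $\theta$, its list would fail to contain a vector of loss at most $R+(2+\lambda)\epsilon$ with probability at most $Ce^{-\gamma m}$. By data processing, the true law has relative entropy at most $km\tau^2/(2\sigma^2)=o(m)$ with respect to this ideal law. The inequality
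$$
\PP(A)\log\frac1{\PP_0(A)}\le\KL(\PP\|\PP_0)+\log2
$$
shows that the true probability of failure is $o(1)$, uniformly in $u$.

It remains to examine the last step. Put $\Delta=Y(\N_i)-\theta$. Expanding the squares gives
$$
\|\hat\theta-\theta\|^2\le\min_{g\in\mathcal G}\|g-\theta\|^2+4\max_{g\in\mathcal G}|\langle\Delta,g\rangle|.
$$
Given all the values $V'$ and the random choices in steps 2 and 3, the set $\mathcal G$ is fixed and has $O(m^{k+1})$ members. By Lemma \ref{split}(i), the coordinates of $\Delta$ are then independent and centered. Symmetrization and the maximal inequality for Rademacher sums bound the conditional mean of the maximum by $2\sqrt{2\log(2|\mathcal G|)}$ times that of $\|\Delta\|$. Its expectation is thus $O(\sqrt{m\log m})$. Hence
$$
m^{-1}\E\|\hat\theta-\theta\|^2\le R+(2+\lambda)\epsilon+o(1).
$$
As $\epsilon$ is arbitrary, this proves (\ref{patchwise}).

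\medskip
\emph{The critical value.} Let $k<\infty$. If $c_k(\pi)=0$, then $V_1$ and $V_2$ are independent. Their covariance is $(1-p)^2\operatorname{Var}U$, so $e_1(\pi)=0$. By compactness, for each $\epsilon>0$ there is $C$ with $e_1\le\epsilon+Cc_k$. Thus $\Phi_k(0+)=0<R_k^{\rm or}$.

Now let $\pi$ maximize $e_k$; it is not a point mass. If $e_1(\pi)=e_k(\pi)$, then $\E(U|V_1)=\E(U|V_2)$ almost surely. As $(V_1,V_2)$ has a positive density, both sides are constant. This contradicts $\operatorname{Cov}(U,V_1)>0$. Hence $\Phi_k(h)>R_k^{\rm or}$ for $h\ge c_k(\pi)$. Monotonicity and continuity give $h_k$. \hfill$\Box$

\medskip
\emph{Proof of Theorem \ref{th2}. The one-pixel problem.} For this computation take $\sigma=1$. Let $U$ be bounded and not constant, and let $e(s)$ be its least mean squared error given $\sqrt sU+Z$. By \cite{gsv,gwsv},
$$
\frac{\mathrm d}{\mathrm ds}I(U;\sqrt sU+Z)=\frac{e(s)}2,\qquad e'(s)=-\E\big[\operatorname{Var}(U|\sqrt sU+Z)^2\big]\le-e(s)^2.
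$$
Put $\rho=e(1)=e_1(\pi)$. Since $(1/e)'\ge1$, we have $\rho<1$. Moreover $e(s)$ is at least $(1/\rho+s-1)^{-1}$ for $s\le1$, and at most this number for $s\ge1$; this is the single crossing property of \cite{gwsv}. Observing $k$ copies amounts to $s=k$. So for finite $k$, (\ref{ck}) gives
$$
c_k(\pi)=\frac12\int_0^1e(s)\,\mathrm ds-\frac1{2(k-1)}\int_1^ke(s)\,\mathrm ds\ge\varphi_k(\rho).
$$
For general $\sigma$ we obtain, using also the sample mean,
\begin{equation}\label{gauss}
e_1(\pi)\le\sigma^2\rho_k(c_k(\pi)),\qquad e_k(\pi)\le\sigma^2/k.
\end{equation}

\emph{Lower bound.} A Gaussian law $\pi$ of variance $\sigma^2\rho/(1-\rho)$ has $e_1=\sigma^2\rho$ and $c_k=\varphi_k(\rho)$, also for $k=\infty$. For finite $k$, its $e_k$ tends to $\sigma^2/k$ as $\rho\to1$. By dominated convergence, these values are approached by conditioning $\pi$ on a large interval. By Lemma \ref{split}(ii), they are approached by finitely supported laws. The images constructed for Theorem \ref{th1} now give the lower bound.

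\medskip
\emph{Upper bound.} As $\rho_k(h)\to\rho_\infty(h)$, we may again suppose that $k$ is finite and $K\ge k$. We have to deal with unbounded gray values. Split the image a first time, with a small parameter $\delta_0$, and let $Y_0$ be the second part on $\N_i$. The first part is an image with Gaussian noise of variance $\sigma_1^2=(1+\delta_0^2)\sigma^2$, independent of $Y_0$. Condition on $Y_0$, and apply the filter above to this image, subtracting $Y_0$ from each patch before rounding and from $Y(\N_i)$ before the last step. The vector to be restored becomes $\theta'=u(\N_i)-Y_0$. Its coordinates have the law $N(0,(1+\delta_0^{-2})\sigma^2)$, whatever $u$ is.

Put $R=\sigma_1^2\max\{1/k,\rho_k(h)\}$ and $\lambda=\sigma_1^2\rho_k'(h)$. By (\ref{gauss}) and the concavity of $\rho_k$, condition (\ref{hyp}) holds for this Gaussian noise, and $R\ge\lambda h$. Fix $\epsilon>0$, and let $H_2$ be the binary entropy. Choose in turn:
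\begin{itemize}
\item $\mu\ge0$ such that $\lambda H_2(\alpha)\le\epsilon+\mu\alpha$ for $\alpha\in[0,1]$;
\item $b>0$ such that $\E\big[(\mu+4|\theta'_1|^2)\mathbf 1_{|\theta'_1|>b}\big]\le\epsilon$;
\item $\delta>0$ such that $W_\delta$ satisfies (\ref{hyp}) with $R+\epsilon$ for all laws on $J=[-b,b]$.
\end{itemize}
On $J\times\mathbb R$, use the loss $\ell(g,u)=(g-u)^2$ if $u\in J$, and $\ell(g,u)=-\mu$ otherwise.

Let $\pi$ give mass $\alpha$ to $\mathbb R\setminus J$, and let $\pi'$ be its conditional law on $J$ (arbitrary if $\alpha=1$). Then $e_l(\pi)=(1-\alpha)e_l(\pi')-\mu\alpha$. Conditioning on a binary variable increases mutual information by at most its entropy, so $c_k(\pi)\ge(1-\alpha)c_k(\pi')-H_2(\alpha)$. Thus $W_\delta$ and $\ell$ satisfy (\ref{hyp}) on $\mathcal U=\mathbb R$, with $R+2\epsilon$. Moreover,
$$
(g-u)^2\le\ell(g,u)+(\mu+4u^2)\mathbf 1_{|u|>b}.
$$
The proof of Theorem \ref{th1} now shows that the output of the filter, with $Y_0$ added back, has error at most $R+(4+\lambda)\epsilon+o(1)$. Since $\delta_0$ and $\epsilon$ are arbitrary, the upper bound follows. Finally, (\ref{hk}) restates $\rho_k(h)\le1/k$. \hfill$\Box$

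\subsection{Degree of Similarity}
In \cite{hll}, the degree of similarity at a pixel is the proportion of patches in its window which pass a test of similarity on the noisy image. We use the corresponding proportion for the original image.

\begin{defi}
The degree of similarity $DS_i$ is the number of $j\in\N_i(D)$ such that $\N_j$ is similar to $\N_i$, divided by $D^2$.
\end{defi}

\begin{coro}\label{cor}
Let $DS\in(0,1)$ depend on $d$. Suppose that $\tau\to0$, $m^{-1}\log(1/DS)\to h\in(0,\infty)$ and $DS\cdot D^2/m\to\infty$. Then the minimax error over the images with $DS_i\ge DS$ at the center of every block tends to $\Phi_\infty(h)$. For $p=0$ and real gray values, it equals
$$
\sigma^2\big(1-DS^{2/d^2}\big)+o(1).
$$
\end{coro}

\emph{Proof.} A patch meets fewer than $4m$ patches. By greedy selection, each image of the class is $\lceil DS\cdot D^2/(4m)\rceil$-recurrent. Conversely, each $\lceil DS\cdot D^2\rceil$-recurrent image belongs to the class. Both choices of $K$ satisfy (\ref{regime}) with $k=\infty$ and the same $h$. \hfill$\Box$

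\medskip
Under these conditions, the largest gain in peak signal-to-noise ratio that can be guaranteed against Gaussian noise is asymptotically $-10\log_{10}(1-DS^{2/d^2})$ decibels, the ratio being computed from the mean squared error. This is an exact worst-case form of the relation observed in \cite{hll}.

\section{Comparison with Patch-Based Weighted Means}
The filter of Section 2 examines groups of patches. The patchwise form of NL-means \cite{bcm} examines pairs. It is a special case of
\begin{equation}\label{pair}
\hat u(\N_i)=\frac{\sum_{j\in\N_i(D)}w_j\,v(\N_j)}{\sum_{j\in\N_i(D)}w_j},\qquad w_j=w\big(v(\N_i),v(\N_j)\big),
\end{equation}
where $w\ge0$ is any measurable function with $w(y,y)>0$, possibly depending on $d$. The next theorem concerns this single weighted mean. It does not cover iterations or the aggregation of overlapping estimates.

\begin{theo}\label{th5}
Let $p=0$, allow real gray values, and assume (\ref{regime}) and $\log K=o(m)$. Every filter (\ref{pair}) satisfies
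$$
\liminf_{d\to\infty}\ \sup_u\ \frac1m\E\|\hat u(\N_i)-u(\N_i)\|^2\ge\sigma^2\sqrt{1-e^{-2h}},
$$
where the supremum is over the images in which $\N_i$ is $K$-recurrent.
\end{theo}

\emph{Proof.} Take $0<\rho<\sqrt{1-e^{-2h}}$, and put $\iota=-\frac12\log(1-\rho^2)<h$ and $\epsilon=(h-\iota)/3$. Draw the gray values independently from $N(0,\sigma^2\rho/(1-\rho))$. Then overwrite $K-1$ patches of the window with copies of $u(\N_i)$, far enough from $\N_i$ and from each other that no patch meets two of these $K$ patches. Call a patch informative if it meets one of the $K-1$ copies. There are at most $4mK$ informative patches. The window also contains $n=e^{(h+o(1))m}$ disjoint patches which meet neither these nor $\N_i$. Let $T$ be their total weight.

Let $\N_j$ be informative. If $v(\N_j)$ were independent of $v(\N_i)$, it would be exchangeable with the $n$ other patches. The event $w_j>e^{-\epsilon m}T$ would then have probability at most $(1+e^{\epsilon m})/n$. The log-likelihood ratio of the true law to this independent law is a sum of at most $m$ independent, identically distributed terms. They have mean $\iota$ and a finite exponential moment, so the sum exceeds $(\iota+\epsilon)m$ with probability at most $e^{-cm}$ for some $c>0$. Therefore
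$$
\PP(w_j>e^{-\epsilon m}T)\le e^{-cm}+e^{(\iota+\epsilon)m}(1+e^{\epsilon m})/n,
$$
which is exponentially small.

With probability $1-o(1)$, the informative patches thus carry at most a fraction $4mKe^{-\epsilon m}$ of the total weight, and $\max_j\|v(\N_j)\|=O(m)$. Deleting them changes (\ref{pair}) by $o(1)$ in probability. What remains is a function of the observations outside the $K-1$ copies. Given these, $u(\N_i)$ is Gaussian with covariance $\rho\sigma^2$ times the identity. The squared error per pixel is hence at least $\rho\sigma^2-o(1)$ with probability $1-o(1)$. Let $\rho$ increase to $\sqrt{1-e^{-2h}}$. \hfill$\Box$

\medskip
When $K\to\infty$ and $\log K=o(m)$, the optimal filter multiplies the noise variance by $1-e^{-2h}$. The filters (\ref{pair}) can guarantee at best the square root of this factor, which is half of the gain in decibels. For finite $k$, they can reach the oracle error only if $h\le-\frac12\log(1-k^{-2})$. For large $k$ this bound is equivalent to $1/(2k^2)$, whereas the critical value (\ref{hk}) is equivalent to $(1-\log2)/(2k)$. Some values are given in Table \ref{tab}.

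\begin{table}[h]
\begin{center}
\caption{Largest $h$ for which the oracle error $\sigma^2/k$ can be reached under Gaussian noise}\label{tab}
{\footnotesize
\begin{tabular}{l|ccccc}
\hline
$k$&2&3&4&8&16\\
\hline
All filters (exact)&0.1438&0.0750&0.0506&0.0219&0.0102\\
Filters (\ref{pair}) (upper bound)&0.1438&0.0589&0.0323&0.0079&0.0020\\
\hline
\end{tabular}}
\end{center}
\end{table}

\section{Conclusions and Further Work}
For large patches, exponentially large search windows and known noise levels, we have found the minimax error of denoising by self-similarity under Gaussian noise and its mixture with impulse noise. With a fixed number of copies, not knowing their places costs asymptotically nothing up to a critical size of the window, and a positive amount given by Theorem \ref{th1} beyond it. With many copies, the error is determined by the degree of similarity.

The exponent in the running time of our filter is very large, and we make no claim about its performance at the patch sizes used in practice. It would be useful to find a fast filter on groups of patches with the same limit. The exact error for a fixed tolerance $\tau>0$ also remains to be found.

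\begin{thebibliography}{99}
\bibitem{asw} E. Arias-Castro, J. Salmon, R. Willett, Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods, SIAM J. Imaging Sci. 5 (2012) 944--992.
\bibitem{bfm} G. Blanchard, J.-B. Fermanian, H. Marienwald, Estimation of multiple mean vectors in high dimension, arXiv:2403.15038 (2024).
\bibitem{bcm} A. Buades, B. Coll, J.-M. Morel, A review of image denoising algorithms, with a new one, Multiscale Model. Simul. 4 (2005) 490--530.
\bibitem{csv} M. Charikar, J. Steinhardt, G. Valiant, Learning from untrusted data, Proc. STOC, 2017.
\bibitem{cm} P. Chatterjee, P. Milanfar, Is denoising dead?, IEEE Trans. Image Process. 19 (2010) 895--911.
\bibitem{dck} O. E. Dai, D. Cullina, N. Kiyavash, Gaussian database alignment and Gaussian planted matching, arXiv:2307.02459 (2023).
\bibitem{dks} I. Diakonikolas, D. M. Kane, A. Stewart, List-decodable robust mean estimation and learning mixtures of spherical Gaussians, Proc. STOC, 2018.
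\bibitem{fan} K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42--47.
\bibitem{gsv} D. Guo, S. Shamai, S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005) 1261--1282.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, S. Verd\'u, Estimation in Gaussian noise: properties of the minimum mean-square error, IEEE Trans. Inform. Theory 57 (2011) 2371--2385.
\bibitem{hll} H. Hu, B. Li, Q. Liu, Removing mixture of Gaussian and impulse noise by patch-based weighted means, arXiv:1403.2482 (2014).
\bibitem{jgl} Q. Jin, I. Grama, Q. Liu, Convergence theorems for the non-local means filter, arXiv:1211.6143 (2012).
\bibitem{ln} A. Levin, B. Nadler, Natural image denoising: optimality and inherent bounds, Proc. CVPR, 2011.
\bibitem{llxl} B. Li, Q. Liu, J. Xu, X. Luo, A new method for removing mixed noises, Sci. China Inf. Sci. 54 (2011) 51--59.
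\bibitem{lmn} N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, J. ACM 40 (1993) 607--620.
\bibitem{mnb} A. Maleki, M. Narayan, R. G. Baraniuk, Suboptimality of nonlocal means for images with sharp edges, arXiv:1111.5867 (2011).
\bibitem{mfb} H. Marienwald, J.-B. Fermanian, G. Blanchard, High-dimensional multi-task averaging and application to kernel mean embedding, arXiv:2011.06794 (2020).
\bibitem{mcd} C. McDiarmid, On the method of bounded differences, Surveys in Combinatorics, Cambridge Univ. Press, 1989, 148--188.
\bibitem{r2r} T. Pang, H. Zheng, Y. Quan, H. Ji, Recorrupted-to-recorrupted: unsupervised deep learning for image denoising, Proc. CVPR, 2021.
\bibitem{ttv} L. Trevisan, M. Tulsiani, S. Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, Proc. IEEE Conf. Computational Complexity, 2009.
\bibitem{wh} R. Wang, J. Hu, Shared information governs multi-view planted matching, arXiv:2611.32892 (2026).
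\bibitem{wyfm} T. L. H. Wee, K. Y. Yang, Z. Fan, C. Mao, Geometric planted matchings in high dimensions: the power of multiple views, arXiv:2607.09026 (2026).
\bibitem{dude} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u, M. J. Weinberger, Universal discrete denoising: known channel, IEEE Trans. Inform. Theory 51 (2005) 5--28.
\end{thebibliography}

\end{document}
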